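\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diff}{{\rm d}}
\newcommand{\eq}{\mathrm{e}_q}
\newcommand{\ep}{\varepsilon}
\newcommand{\lev}{L\'{e}vy }

\title{L\'evy bandits under renewal decision times: the exact first-order loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multi-armed bandits driven by general \lev processes, in which a selected arm stays active for an independent duration $\ep A$ with $\E[A^2]<\infty$. For strictly increasing Lipschitz running rewards satisfying an integrability condition, we show that the optimal value is within $O(\ep)$ of that of the classical \lev bandit. We also express the first-order term, at every initial state, through the Wiener--Hopf factors. When the arms share the law of $A$, this term is proportional to $\E[A^2]/(2\E[A])$ and does not otherwise depend on that law. In particular, Poissonian decisions with rate $2/h$ and periodic decisions with step $h$ have the same value up to $o(h)$.
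\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 60G40, 60K05, 93E20 \\
\textbf{Keywords:} multi-armed bandits, Gittins index, \lev processes, renewal theory}
\end{abstract}

\maketitle

\section{Introduction}

A multi-armed bandit asks how time should be divided among $J$ independent \emph{arms}, each of which evolves and pays only while it is operated. Under exponential discounting, one should operate an arm with the largest \emph{Gittins index} \cite{Gittins}, and Whittle \cite{Whittle} showed that the optimal value can also be assembled from one-armed quantities. These results were carried over to continuous time by El Karoui and Karatzas \cite{EK} and Kaspi and Mandelbaum \cite{KM95,KM98}. For \lev arms with increasing rewards, the index is an average of the reward against a Wiener--Hopf factor \cite{KM95}.

P\'erez and Yamazaki \cite{PY} allowed the arm to be changed only at the jump times of a Poisson process with rate $\lambda$. For spectrally one-sided arms, they computed the index through scale functions and proved that the measure representing it converges weakly, as $\lambda\to\infty$, to that of \cite{KM95}. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} characterized the index for general \lev arms and renewal decision times, where the index policy is optimal (see also \cite{VWB}). For exponential durations, under an exponential moment condition and a local Lipschitz condition, they bounded the error in the index by $O(\lambda^{-1})$ for bounded variation and by $O(\lambda^{-1/2})$ otherwise. These convergence results concern the index of one arm. They do not determine how much the decision maker loses by being unable to switch continuously.

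In this paper we compute this loss to first order. Each selection of an arm lasts for an independent time $\ep A$, whose law may depend on the arm and has a finite second moment. The running rewards are strictly increasing and Lipschitz, and they satisfy an integrability condition that holds for every \lev process if the reward is bounded. Let $v$ be the classical value and $v^\ep$ the restricted one. Theorem \ref{thm_main} bounds $v-v^\ep$ by an explicit multiple of $\ep$, uniformly in the initial state, although the error in the index is of order $\sqrt\ep$ whenever there is a Gaussian part. It also identifies the limit of $(v-v^\ep)/\ep$ at every initial state, including those from which the arms tie with positive probability. The limit is the sum of a term due to negative jumps and a term due to Gaussian parts. If the arms share the law of $A$, it takes the form
\[
v(\mathbf x)-v^\ep(\mathbf x)=\ep\,\frac{\E[A^2]}{2\E[A]}\,C(\mathbf x)+o(\ep),
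\]
where $C(\mathbf x)$ does not depend on that law. This gives a first-order answer to the question in \cite[Section 6]{PY} on approximating periodic decision times by Poissonian ones: step $h$ is matched by rate $2/h$. For rewards with a bounded continuous second derivative, we obtain the corresponding expansion when the reward is sampled at the decision times.

The closest results on values known to us concern optimal stopping. Dupuis and Wang obtained asymptotics for Poissonian \cite{DW02} and periodic \cite{DW05} stopping in one-dimensional diffusion models. The $\sqrt\ep$ shift of a stopping boundary by a mean overshoot, which appears in our proof, goes back to Chernoff \cite{Chernoff}; see also \cite{Hogan,LYA}. For convergence of values in Markovian settings, see \cite{Eplett} for bandits and \cite{LR,ST} for stopping problems. To our knowledge, the expansion for several arms, general \lev processes and general renewal laws is new. Our rewards are, however, globally Lipschitz, which is not required in \cite{PY,NPYZ}.

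Section \ref{sec_prelim} recalls the classical model and the facts we need from fluctuation and renewal theory. Section \ref{sec_model} describes the restricted problems, their index and their value. Section \ref{sec_one} analyzes a single arm, and Section \ref{sec_main} contains the main theorems. Section \ref{sec_SN} specializes them to one-sided jumps, and Section \ref{sec_conclusion} lists open questions.

\section{Preliminaries}\label{sec_prelim}

\subsection{\lev bandits}
Fix $q>0$ and $\J:=\{1,\dots,J\}$ with $J\ge2$. The arms $X_j$, $j\in\J$, are independent real \lev processes with Gaussian coefficients $\sigma_j\ge0$ and \lev measures $\Pi_j$. Monotone and compound Poisson processes are allowed. Let $(\mathcal F_j(s))_{s\ge0}$ be the usual filtration of arm $j$. A strategy is a family of nonnegative nondecreasing processes $\pi=(\pi_j)_{j\in\J}$ with $\sum_j\pi_j(t)=t$ and
\begin{equation}\label{adapted}
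\{\pi_1(t)\le s_1,\dots,\pi_J(t)\le s_J\}\in\mathcal F_1(s_1)\vee\dots\vee\mathcal F_J(s_J).
\end{equation}
For the initial state $\mathbf x=(x_1,\dots,x_J)$, the classical value is
\begin{equation}\label{value}
v(\mathbf x):=\sup_\pi\E_{\mathbf x}\Big[\sum_{j\in\J}\int_0^\infty e^{-qt}r_j\big(X_j(\pi_j(t))\big)\diff\pi_j(t)\Big].
\end{equation}
Attach to each arm its own independent exponential time $\eq$ with rate $q$. Let $I_j$ and $S_j$ be the infimum and supremum of $X_j-X_j(0)$ over $[0,\eq]$, and let $M_j:=S_j\vee(-I_j)$. The following is in force throughout.

\begin{assump}\label{assump_r}
For every $j\in\J$,
\begin{enumerate}
\item $r_j:\R\to\R$ is strictly increasing and Lipschitz;
\item $\bar\omega_j:=\E[\omega_j(M_j)]<\infty$, where $\omega_j(u):=\sup_y\,(r_j(y+u)-r_j(y))$.
\end{enumerate}
\end{assump}
Given (1), condition (2) holds if $r_j$ is bounded or if $X_j(1)$ is integrable. Note that $\omega_j$ is subadditive. The index of \cite{KM95} is
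\[
\Gamma_j(y):=\E[r_j(y+S_j)],\qquad y\in\R.
\]

\subsection{Review of fluctuation theory}
When dealing with one arm we drop $j$. We write $\p_y$ for the law under which $X(0)=y$, with $\p=\p_0$, and set $\tau_a:=\inf\{t\ge0:X(t)<a\}$. We use three standard facts.

\medskip\noindent(F1) \emph{Factorization} (\cite[Chapter VI]{Be}, \cite[Section 45]{Sato}). Under $\p$, the variable $X(\eq)-I$ is independent of $I$ and has the law of $S$. Moreover,
\[
1/\E[e^{-\theta S}]=1+d\theta+\int_{(0,\infty)}(1-e^{-\theta z})\Lambda(\diff z),\qquad\theta\ge0,
\]
so $S$ is distributed as a subordinator with drift $d$ and \lev measure $\Lambda$ at an independent unit exponential time. The same holds for $-I$, with a drift that we call $\widehat d$. Comparing the quadratic growth of the two sides of the factorization gives $2q\,d\,\widehat d=\sigma^2$.

\medskip\noindent(F2) \emph{Creeping} (\cite[Theorems III.4, III.5, VI.19]{Be} and \cite[Chapter 5]{K}, applied to the ladder heights killed at $\eq$). If $\widehat d>0$, then $-I$ has a continuous, strictly positive density $p$ on $[0,\infty)$ with $p\le p(0)=1/\widehat d$, and
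\[
\p_y(\tau_a<\eq,\ X(\tau_a)=a)=\widehat d\,p(y-a),\qquad a<y.
\]
If $\widehat d=0$, this probability is zero. Likewise, $S$ has a strictly positive density on $(0,\infty)$ if $d>0$.

\medskip\noindent(F3) \emph{Atoms.} The variable $I$ is infinitely divisible, without drift, and with \lev measure $\int_0^\infty t^{-1}e^{-qt}\p(X(t)\in\diff z)\diff t$ on $(-\infty,0)$. This measure is diffuse unless $X$ is compound Poisson \cite[Proposition I.15]{Be}. If it is infinite, $I$ has no atoms \cite[Theorem 27.4]{Sato}. Hence, if $I$ has an atom, then $\p(I=0)>0$, and $0$ is the only atom unless $X$ is compound Poisson. When $\p(I=0)>0$, the point $0$ is irregular for $(-\infty,0)$, so the strong Markov property gives $X(\tau_a)<a$ a.s.\ on $\{\tau_a<\infty\}$.

\subsection{Review of renewal theory}
Let $0=\Sigma_0<\Sigma_1<\cdots$ be a renewal sequence whose steps are distributed as $A>0$, with $\E[A^2]<\infty$. Set
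\[
m:=\frac{\E[A^2]}{2\E[A]},\qquad R(t):=\min\{\Sigma_n-t:\Sigma_n\ge t\},\qquad g(t):=\E[R(t)].
\]
Lorden's inequality \cite{Lorden} states that $g\le2m$. Since the renewal measure of unit intervals is bounded, $\p(R(t)>u)\le C\sum_{i\ge0}\p(A>u+i)$. Thus a single integrable variable stochastically dominates every $R(t)$. The renewal reward theorem gives $t^{-1}\int_0^tg(s)\diff s\to m$. Approximating by step functions, we obtain
\begin{equation}\label{weakstar}
\int_0^\infty f(t)g(t/\ep)\diff t\xrightarrow{\ep\downarrow0}m\int_0^\infty f(t)\diff t,\qquad f\in L^1(0,\infty).
\end{equation}
Finally, by the strong law, the mesh of $\{\ep\Sigma_n\}$ on bounded intervals tends to zero a.s.

\section{Renewal decision time models}\label{sec_model}

Each arm is now given a clock.

\begin{assump}\label{assump_A}
Arm $j$ has a renewal sequence $(\Sigma_{j,n})_{n\ge0}$ with steps distributed as $A_j>0$, where $\E[A_j^2]<\infty$. These sequences and the processes $X_j$ are mutually independent.
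\end{assump}

Put $m_j:=\E[A_j^2]/(2\E[A_j])$. For $\ep>0$, the \emph{epochs} of arm $j$ are $T_{j,n}:=\ep\Sigma_{j,n}$, and we add those up to time $s$ to $\mathcal F_j(s)$. A strategy is \emph{restricted} if every arm $j$, once started at age $T_{j,n}$, is operated alone until it reaches age $T_{j,n+1}$.

\subsection{The two problems}
We keep the numbering of \cite{PY}. The value $v^\ep$ of \emph{Problem 2} is the supremum \eqref{value} over restricted strategies. The value $\tilde v^\ep$ of \emph{Problem 1} is defined in the same way, except that the reward rate at ages in $[T_{j,n},T_{j,n+1})$ is $r_j(X_j(T_{j,n}))$. If each $A_j$ is a unit exponential and $\ep=1/\lambda$, the two values in \cite{PY} are $(q+\lambda)\tilde v^\ep$ and $v^\ep$. We work with Problem 2 until Section \ref{sec_prob1}.

The index and value formulas of this section are known in substance \cite{EK,KM95,NPYZ,Whittle}. We prove them in the form needed later, using the lower envelope, or prevailing charge, argument of \cite{KM98,Weber}.

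\subsection{Gittins index}
Fix an arm. For $\ep>0$, call a stopping time \emph{admissible} if it takes values in $\{T_n:n\ge0\}\cup\{\infty\}$, and let $\underline X^\ep(s):=\min\{X(T_n):T_n\le s\}$. For $\ep=0$, all stopping times are admissible and $\underline X^0$ is the running infimum. Define
\[
I^\ep:=\underline X^\ep(\eq)-X(0),\qquad \Gamma^\ep(y):=\E[r(y+X(\eq)-I^\ep)],\qquad\zeta^\ep(s):=\Gamma^\ep(\underline X^\ep(s)).
\]
Then $\Gamma^0=\Gamma$. Each $\Gamma^\ep$ is strictly increasing, has modulus of continuity at most $\omega$, and has the same range as $r$. Since $I\le I^\ep\to I$ a.s.,
\begin{equation}\label{index_conv}
0\le\Gamma-\Gamma^\ep\le\E[\omega(I^\ep-I)]\xrightarrow{\ep\downarrow0}0.
\end{equation}

For $\ep>0$, let $\alpha$ be the time from the last epoch before $\eq$ to $\eq$. By lack of memory, $(X(T_n):T_n\le\eq)$ is distributed as a random walk stopped at an independent geometric time, and it is independent of $(\alpha,X(\eq)-X(\eq-\alpha))$. The Wiener--Hopf factorization for random walks shows that $I^\ep$ is independent of $X(\eq-\alpha)-I^\ep$, and hence of $X(\eq)-I^\ep$. Together with (F1), this gives
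\begin{equation}\label{repr}
\E_y\Big[\int_0^\infty e^{-qs}r(X(s))\diff s\Big]=\E_y\Big[\int_0^\infty e^{-qs}\zeta^\ep(s)\diff s\Big],\qquad\ep\ge0.
\end{equation}
For $\gamma\in\R$, consider the stopping problem
\[
U^\ep(y,\gamma):=\sup_{\tau\text{ admissible}}\E_y\Big[\int_0^\tau e^{-qs}(r(X(s))-\gamma)\diff s\Big],\qquad U:=U^0.
\]

\begin{lemma}\label{lem_index}
Let $\ep\ge0$. For every admissible $\tau$,
\begin{equation}\label{charge}
\E_y\Big[\int_0^\tau e^{-qs}\big(r(X(s))-\zeta^\ep(s)\big)\diff s\Big]\le0,
\end{equation}
with equality if $X(\tau)=\underline X^\ep(\tau)$ on $\{\tau<\infty\}$. Consequently,
\begin{equation}\label{U_formula}
qU^\ep(y,\gamma)=\E\big[(\Gamma^\ep(y+I^\ep)-\gamma)^+\big].
\end{equation}
For $\ep>0$, it is optimal to stop at the first epoch with $\Gamma^\ep(X)\le\gamma$. For $\ep=0$ and $\gamma=\Gamma(b)$, the time $\tau_b$ is optimal.
\end{lemma}
\begin{proof}
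Apply \eqref{repr} to the process restarted at $\tau$. Its running minimum is at least $\underline X^\ep$, with equality if $X(\tau)=\underline X^\ep(\tau)$. Subtracting from \eqref{repr} gives \eqref{charge}. Hence $U^\ep(y,\gamma)\le\E_y[\int_0^\infty e^{-qs}(\zeta^\ep(s)-\gamma)^+\diff s]$. The stated times attain this bound, as does $0$ or $\infty$ when $\gamma$ is outside the range of $r$.
\end{proof}

The lemma shows that $\Gamma^\ep(y)$ is the Gittins index: it is the supremum, over admissible $\tau>0$, of the expected discounted reward up to $\tau$ divided by the expected discounted time. For exponential clocks it is $q+\lambda$ times the index of Problem 2 in \cite{PY}.

\subsection{Value function}
For the initial state $\mathbf x$, set
\[
Y_j:=x_j+I_j,\qquad Z_j:=\Gamma_j(Y_j),\qquad Z_j^\ep:=\Gamma_j^\ep(x_j+I_j^\ep).
\]
Variables belonging to different arms are independent. By \eqref{index_conv}, $Z_j^\ep\to Z_j$ a.s.\ and in $L^1$.

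\begin{proposition}\label{prop_value}
We have $qv(\mathbf x)=\E[\max_jZ_j]$ and $qv^\ep(\mathbf x)=\E[\max_jZ_j^\ep]$.
\end{proposition}
\begin{proof}
Let $\ep\ge0$ and let $\pi$ be a strategy, restricted if $\ep>0$. Put $t_j(s):=\inf\{t:\pi_j(t)>s\}$ and $D_j(s):=e^{-q(t_j(s)-s)}$. The process $D_j$ is nonincreasing and right-continuous. By \eqref{adapted}, it is adapted to $\mathcal F_j$ enlarged by the whole history of the other arms, and \eqref{charge} remains valid in that filtration by independence. For $\ep>0$, $D_j$ is constant between epochs. Thus the times $\theta_u:=\inf\{s:D_j(s)\le u\}$ are admissible, and $D_j(s)=\int_0^11_{\{s<\theta_u\}}\diff u$.

The reward from arm $j$ equals $\int_0^\infty e^{-qs}D_j(s)r_j(X_j(s))\diff s$. Applying \eqref{charge} at each $\theta_u$, we find that $q$ times the expected total reward is at most the mean of the probability measure
\[
\nu(\diff\gamma):=\E_{\mathbf x}\Big[\sum_j\int_0^\infty qe^{-qt}1_{\{\zeta^\ep_j(\pi_j(t))\in\diff\gamma\}}\diff\pi_j(t)\Big].
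\]
Let $s_j(\gamma):=\inf\{s:\zeta_j^\ep(s)\le\gamma\}$. At most $\sum_js_j(\gamma)$ units of time are spent at levels above $\gamma$, so
\[
\nu(\gamma,\infty)\le1-\prod_j\E_{\mathbf x}[e^{-qs_j(\gamma)}]=\p\big(\max_jZ_j^\ep>\gamma\big).
\]
This proves the upper bounds.

For $\ep>0$, choose at each decision time the smallest $j$ that maximizes $\zeta_j^\ep(\pi_j(t))$. Levels are then used in decreasing order, so the last inequality is an equality. An arm is abandoned only at a new minimum, so \eqref{charge} is an equality at every $\theta_u$. This proves the formula for $v^\ep$. With deterministic clocks, restricted strategies are classical strategies, and letting $\ep\downarrow0$ gives the lower bound for $v$.
\end{proof}

\section{Convergence for a single arm as $\ep\downarrow0$}\label{sec_one}

Fix an arm and let $\Delta^\ep:=U-U^\ep\ge0$. Limits are taken along an arbitrary sequence $\ep\downarrow0$. In estimates, $C$ denotes a constant that does not depend on $\ep$. We often use the bound
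\begin{equation}\label{killing}
e^{-qs}\E[\omega(|X(s)|)]=\E[\omega(|X(s)|);s<\eq]\le\bar\omega.
\end{equation}

\subsection{The cost of waiting}

\begin{lemma}\label{lem_bound}
For all $y,\gamma\in\R$ and $\ep>0$, with $C_0:=6m\bar\omega$,
\[
\Delta^\ep(y,\gamma)\le2\ep m\,\E\big[2\bar\omega+\omega(M);\,\Gamma(y+I)\le\gamma\big]\le C_0\ep.
\]
\end{lemma}
\begin{proof}
If $\gamma\ge\Gamma(y)$ or $\gamma\le\inf r$, then $0$ or $\infty$ is optimal for $U$, and $\Delta^\ep=0$. Otherwise $\gamma=\Gamma(b)$ with $b<y$. Let $\tau:=\tau_b$. Stopping at the epoch $\tau+\ep R(\tau/\ep)$ gives
\[
\Delta^\ep(y,\gamma)\le\E_y\Big[\int_0^{\ep R(\tau/\ep)}e^{-qs}\big(\Gamma(b)-r(X(\tau+s))\big)\diff s;\ \tau<\eq\Big].
\]
The difference in the integrand is at most $\bar\omega+\omega(b-X(\tau))+\omega(|X(\tau+s)-X(\tau)|)$. Apply the strong Markov property and \eqref{killing} to the last term, and then use the independence of the clock and $g\le2m$. On $\{\tau<\eq\}$ we have $b-X(\tau)\le M$ and $y+I\le b$, which completes the proof.
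\end{proof}

The rate at which value is lost by remaining below the optimal level $b$ is
\[
h_b(y):=1_{\{y<b\}}\Big(\Gamma(b)-r(y)-\int(\Gamma(y+z)-\Gamma(b))^+\Lambda(\diff z)\Big).
\]
The integral is finite because $\int\omega\,\diff\Lambda<\infty$. Indeed, $\omega(z)\le Cz$ controls the small jumps, and $\E[\omega(S)]<\infty$ controls the large ones.

\begin{lemma}\label{lem_h}
If $d>0$, then $\Gamma\in C^1$ and $\Gamma'>0$. Put $c:=d\,\Gamma'$ in this case, and $c:=0$ if $d=0$.
\begin{enumerate}
\item We have $0\le h_b(y)\le\bar\omega+\omega(|b-y|)$. The map $(y,b)\mapsto h_b(y)$ is continuous on $\{y<b\}$, and it tends to $c(b_0)$ as $(y,b)\to(b_0,b_0)$ within this set.
\item $\E[h_b(y+S)]=(\Gamma(b)-\Gamma(y))^+$ for all $y$.
\item For $\gamma=\Gamma(b)$, $\ep>0$ and admissible $T$,
\begin{equation}\label{DP}
\Delta^\ep(y,\gamma)\le\E_y\Big[\int_0^Te^{-qs}h_b(X(s))\diff s+e^{-qT}\Delta^\ep(X(T),\gamma)1_{\{T<\infty\}}\Big].
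\end{equation}
Equality holds if $T$ does not exceed the optimal time for $U^\ep$ in Lemma \ref{lem_index}.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f$ with modulus of continuity at most $\omega$, let
\[
\K f(y):=f(y)-d\,f'(y)-\int(f(y+z)-f(y))\Lambda(\diff z),
\]
where the derivative term is omitted if $d=0$. Then
\begin{equation}\label{Dynkin}
f(y)=\E[\K f(y+S)].
\end{equation}
For smooth $f$, this is Dynkin's formula for the subordinator in (F1). The general case follows by mollification and dominated convergence, since $S$ has a density when $d>0$.

If $d>0$, then $\Gamma'=\E[r'(\cdot+S)]$ is the convolution of a bounded function with an integrable one, so it is continuous. It is positive by (F2). For any $d$, Fubini's theorem and \eqref{Dynkin} give $\K\Gamma=\E[\K r(\cdot+S)]=r$.

Let $G:=(\Gamma(b)-\Gamma)^+=\Gamma(b)-\Gamma+(\Gamma-\Gamma(b))^+$. From $\K\Gamma=r$ we obtain $\K G=h_b$, except at the point $b$ when $d>0$. So \eqref{Dynkin} gives (2). Since $G$ is nonnegative and nonincreasing, $h_b\ge0$. The upper bound follows from $\Gamma(b)-r(b)\le\bar\omega$. By dominated convergence, the expression in parentheses defining $h_b$ is continuous on $\{y\le b\}$. At $y=b$ it equals $c(b)$, again because $\K\Gamma=r$. This proves (1).

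By \eqref{U_formula}, (2) and (F1),
\[
qU(y,\gamma)=\E[(\Gamma-\gamma+G)(y+I)]=\E_y[(r-\gamma+h_b)(X(\eq))].
\]
The strong Markov property therefore gives
\[
U(y,\gamma)=\E_y\Big[\int_0^Te^{-qs}(r-\gamma+h_b)(X(s))\diff s+e^{-qT}U(X(T),\gamma)1_{\{T<\infty\}}\Big].
\]
Continuing until $T$ and then stopping optimally shows that $U^\ep$ satisfies the same relation with $\ge$ and without $h_b$. That relation is an equality if $T$ does not exceed the optimal time. Subtracting proves (3).
\end{proof}

If $\widehat d>0$, then $qU(b+z,\Gamma(b))=\int_0^z(\Gamma(b+z-u)-\Gamma(b))p(u)\diff u$ for $z\ge0$. Using $p\le p(0)=1/\widehat d$ and $2qd\widehat d=\sigma^2$, we get
\begin{align}
U(b+z,\Gamma(b))&\le C(z^+)^2&&\text{if }\widehat d>0,\label{quad1}\\
U(b'+z,\Gamma(b'))&=(c(b)+o(1))z^2/\sigma^2\quad\text{as }z\downarrow0,\ b'\to b,&&\text{if }\sigma>0.\label{quad2}
\end{align}

In the multi-armed problem, the level $\gamma$ is set by the other arms and moves with $\ep$. Whenever $\gamma_\ep\to\gamma=\Gamma(b)$, we write
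\[
b_\ep:=\Gamma^{-1}(\gamma_\ep),\qquad b_\ep^*:=(\Gamma^\ep)^{-1}(\gamma_\ep),\qquad\Delta_\ep:=\Delta^\ep(\cdot,\gamma_\ep).
\]
By \eqref{index_conv}, $b_\ep\le b_\ep^*$ and both tend to $b$. We also use the weak convergence of processes
\begin{equation}\label{zoom}
\big(X(\ep s)/\sqrt\ep\big)_{s\ge0}\Longrightarrow\sigma B\qquad\text{under }\p,
\end{equation}
where $B$ is a standard Brownian motion. It follows from \cite[Proposition I.2]{Be} and holds for $\sigma=0$ as well.

\subsection{The Gaussian part}
Take $B$ independent of the clock, and let $H$ be the first ladder height of the symmetric random walk $(B(\Sigma_n))_{n\ge0}$. It has a finite mean \cite[Section XVIII.5]{Feller}. Let $O$ have density $\p(H>z)/\E[H]$ on $(0,\infty)$, and set $\beta:=\E[O]$. For $0\le a<u$, let $\theta$ be the first $\Sigma_n$ with $B(\Sigma_n)\le a$, and put
\[
w_a(u):=\E_u\Big[\int_0^\theta1_{\{B(s)<0\}}\diff s+(B(\theta)^+)^2\Big].
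\]
The next lemma is the reason why the Gaussian term depends on the clock only through $m$.

\begin{lemma}\label{lem_walk}
We have $\mathrm{Var}(O)=m/2$ and $\lim_{u\to\infty}w_a(u)=m/2+(a-\beta)^2$.
\end{lemma}
\begin{proof}
The steps of the walk are symmetric and continuous, with characteristic function $\E[e^{-t^2A/2}]$. Its Wiener--Hopf factorization \cite[Section XVIII.3]{Feller} reads $1-\E[e^{-t^2A/2}]=|1-\E[e^{\mathrm itH}]|^2$. Hence
\[
|\E[e^{\mathrm itO}]|^2=\frac{1-\E[e^{-t^2A/2}]}{t^2\E[H]^2}=\frac{\E[A]}{2\E[H]^2}\Big(1-\frac{mt^2}2+o(t^2)\Big),\qquad t\to0.
\]
The prefactor must equal one. So the difference of two independent copies of $O$ has variance $m$, which proves the first claim.

By It\^o's formula, $(B(t)^-)^2-\int_0^t1_{\{B(s)<0\}}\diff s$ is a martingale. Stop it at the integrable time $\theta\wedge\Sigma_n$. Since $a\ge0$, we have $B(\theta\wedge\Sigma_n)^-=B(\theta)^-1_{\{\theta\le\Sigma_n\}}$. As $\theta<\infty$ a.s., monotone convergence gives
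\[
w_a(u)=\E_u[B(\theta)^2]=\E[(a-O_{u-a})^2],
\]
where $O_z$ is the overshoot over $z$ of the renewal process with steps $H$. For $i=1,2$, the function $z\mapsto\E[(H-z)^i;H>z]$ is nonincreasing, and it is integrable because $\E[O^2]<\infty$. The key renewal theorem yields $\E[O_z^i]\to\E[O^i]$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem_local}
Suppose $\sigma>0$ and $\gamma_\ep\to\Gamma(b)$. Then $\beta_\ep:=(b_\ep^*-b_\ep)/(\sigma\sqrt\ep)\to\beta$, and
\[
\ep^{-1}\Delta_\ep(b_\ep+\sigma\sqrt\ep\,u_\ep)\to c(b)w_\beta(u)\qquad\text{whenever }u_\ep\to u>\beta.
\]
\end{lemma}
\begin{proof}
We have $U(b_\ep^*,\gamma_\ep)=\Delta_\ep(b_\ep^*)\le C_0\ep$ and $c(b)>0$. By \eqref{quad2}, $\beta_\ep$ is bounded.

Let $0\le a_\ep\to a$, $u_\ep\to u>a$ and $y_\ep:=b_\ep+\sigma\sqrt\ep u_\ep$. Let $\theta_\ep$ be the first epoch with $X\le b_\ep+\sigma\sqrt\ep a_\ep$. For $N\ge1$, put
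\[
Q_\ep^N:=\frac1\ep\E_{y_\ep}\Big[\int_0^{\theta_\ep\wedge T_N}e^{-qs}h_{b_\ep}(X(s))\diff s+e^{-q\theta_\ep}U(X(\theta_\ep),\gamma_\ep)1_{\{\theta_\ep\le T_N\}}\Big].
\]
Apply \eqref{DP} at $\theta_\ep\wedge T_N$. Since $\Delta_\ep\le U(\cdot,\gamma_\ep)\wedge C_0\ep$, and $\Delta_\ep=U(\cdot,\gamma_\ep)$ on $(-\infty,b_\ep^*]$,
\begin{equation}\label{sandwich}
\ep^{-1}\Delta_\ep(y_\ep)\le Q_\ep^N+C_0\p_{y_\ep}(\theta_\ep>T_N),\qquad\text{and}\qquad\ep^{-1}\Delta_\ep(y_\ep)\ge Q_\ep^N\ \text{ if }a_\ep=\beta_\ep.
\end{equation}
Almost surely, $B$ spends no time at $0$ and $B(\Sigma_n)\ne a$ for all $n$. So \eqref{zoom}, \eqref{quad2} and Lemma \ref{lem_h}(1) give $\p_{y_\ep}(\theta_\ep>T_N)\to\p_u(\theta>\Sigma_N)$ and
\[
Q_\ep^N\to c(b)\,\E_u\Big[\int_0^{\theta\wedge\Sigma_N}1_{\{B(s)<0\}}\diff s+(B(\theta)^+)^21_{\{\theta\le\Sigma_N\}}\Big].
\]
The expectations converge because, once discounting is written as killing at $\eq$, the variable averaged in $Q^N_\ep$ is at most $C(1+\Sigma_N)(1+\omega(M))$. As $N\to\infty$, the two limits tend to $0$ and $c(b)w_a(u)$.

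Take a subsequence along which $\beta_\ep\to a$. Use \eqref{sandwich} with $a_\ep=\beta_\ep$ for the lower bound and with $a_\ep\equiv\beta$ for the upper bound. For $u>a\vee\beta$, this gives
\[
c(b)w_a(u)\le\liminf\ep^{-1}\Delta_\ep(y_\ep)\le\limsup\ep^{-1}\Delta_\ep(y_\ep)\le c(b)w_\beta(u).
\]
Letting $u\to\infty$, Lemma \ref{lem_walk} forces $a=\beta$. Both claims follow.
\end{proof}

\subsection{The first-order loss}
Define
\begin{align}
k(y,\gamma)&:=\int_{(-\infty,0)}(\gamma-\Gamma(y+z))^+\Pi(\diff z),\label{def_k}\\
\eta(y,\gamma)&:=\begin{cases}\tfrac14\sigma^2\,\Gamma'(b)\,p(y-b)&\text{if $\sigma>0$ and $\gamma=\Gamma(b)$ with $b<y$},\\0&\text{otherwise},\end{cases}\label{def_eta}
\end{align}
and $\ell(y,\gamma):=\E[k(y+I,\gamma);\Gamma(y+I)\ge\gamma]+\eta(y,\gamma)$.

The two terms of $\ell$ correspond to the two ways of crossing a level. Let $\gamma=\Gamma(b)$, $y\ge b$, $\tau:=\tau_b$, and
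\[
E_1:=\{\tau<\eq,\ X(\tau)<b\},\qquad E_2:=\{\tau<\eq,\ X(\tau)=b\}.
\]
By the compensation formula,
\begin{equation}\label{compensation}
\E_y[h_b(X(\tau));E_1,\tau\in\diff t]=e^{-qt}\,\E_y\Big[1_{\{t<\tau\}}\int h_b(X(t)+z)\Pi(\diff z)\Big]\diff t.
\end{equation}
Integrating over $t$ and using (F1) and Lemma \ref{lem_h}(2), we obtain
\begin{equation}\label{term1}
q\,\E_y[h_b(X(\tau));E_1]=\E[k(y+I,\gamma);y+I\ge b].
\end{equation}
For $y>b$, (F1) and (F2) give
\begin{equation}\label{term2}
\tfrac12q\,c(b)\,\p_y(E_2)=\eta(y,\gamma).
\end{equation}
In particular, $\ell$ is bounded, by Lemma \ref{lem_h}(1).

\begin{proposition}\label{prop_one}
Fix $y\in\R$, put $Z:=\Gamma(y+I)$, and let $\gamma_\ep\to\gamma\in\R$.
\begin{enumerate}
\item If $\p(Z=\gamma)=0$ and $\gamma\ne\Gamma(y)$, then $q\Delta^\ep(y,\gamma_\ep)/\ep\to m\ell(y,\gamma)$.
\item If $\p(I=0)>0$, then $(\Gamma(b)-\Gamma^\ep(b))/\ep\to mk(b,\Gamma(b))<\infty$ for every $b\in\R$.
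\item If $(\gamma-\gamma_\ep)/\ep\to u\in[0,\infty)$, then
\[
q\Delta^\ep(y,\gamma_\ep)/\ep\to m\ell(y,\gamma)-\E\big[(mk(y+I,\gamma)-u)^+;Z=\gamma\big].
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with two observations, valid for $\gamma=\Gamma(b)$ and $y\ge b$. Let $b_\ep\le a_\ep\le y$ with $a_\ep\to b$. Put $\rho:=\tau_{a_\ep}$ and
\[
F_\ep(z,t):=\frac1\ep\E_z\Big[\int_0^{\ep t}e^{-qs}h_{b_\ep}(X(s))\diff s+e^{-q\ep t}\Delta_\ep(X(\ep t))\Big],\qquad\Xi_\ep:=F_\ep\big(X(\rho),R(\rho/\ep)\big)1_{\{\rho<\eq\}}.
\]
Before $\rho$ we have $h_{b_\ep}(X)=0$. Applying \eqref{DP} at the epoch $\rho+\ep R(\rho/\ep)$ therefore gives
\begin{equation}\label{reduction}
\ep^{-1}\Delta_\ep(y)\le\E_y[\Xi_\ep],\qquad\text{with equality if }a_\ep>b_\ep^*.
\end{equation}
By Lemmas \ref{lem_bound} and \ref{lem_h}(1) and by \eqref{killing},
\begin{equation}\label{F_bound}
0\le F_\ep(z,t)\le C_0+t\big(2\bar\omega+\omega(|z-b_\ep|)\big).
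\end{equation}
Thus $\Xi_\ep\le C(1+R(\rho/\ep))(1+\omega(M))$. Given $(X,\eq)$, the variable $R(\rho/\ep)$ is stochastically dominated by a fixed integrable variable. Hence $(\Xi_\ep)$ is uniformly integrable.

Next, for $z<b$ we have $F_\ep(z,t)\to th_b(z)$ locally uniformly in $t$. Indeed, the first term of $F_\ep$ converges by Lemma \ref{lem_h}(1), and the second is at most $C_0\p_z(X(\ep t)>b_\ep)$. Suppose that, a.s.\ on $E_1$, $\rho=\tau$ for all small $\ep$. Then uniform integrability, \eqref{compensation} and \eqref{weakstar} yield
\begin{equation}\label{jump_part}
\E_y[\Xi_\ep;E_1]=\E_y[h_b(X(\tau))g(\tau/\ep);E_1]+o(1)\to m\,\E_y[h_b(X(\tau));E_1].
\end{equation}

(1) If $\gamma>\Gamma(y)$, then $\Delta^\ep(y,\gamma_\ep)=0$ for small $\ep$. If $\gamma\le\inf r$, it is $o(\ep)$ by Lemma \ref{lem_bound}. In both cases $\ell(y,\gamma)=0$. So let $\gamma=\Gamma(b)$ with $b<y$.

The function $a\mapsto\E_y[e^{-q\tau_a}]=\p(y+I<a)$ is continuous at $b$. By monotonicity, $\tau_a\to\tau$ a.s.\ as $a\to b$. On $\{\tau<\infty\}$ we also have $X(\tau_a)\to X(\tau)$, by right-continuity for $a\uparrow b$ and by quasi-left-continuity for $a\downarrow b$. This has three consequences.
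\begin{itemize}
\item Off $E_1\cup E_2$, eventually $\Xi_\ep=0$.
\item On $E_1$, eventually $X(\rho)$ and $X(\tau)$ both lie below $a_\ep\wedge b$, so $\rho=\tau$. Hence \eqref{jump_part} holds.
\item The events $E_2^\ep:=\{\rho<\eq,X(\rho)=a_\ep\}$ satisfy $\limsup E_2^\ep\subset E_2$ a.s. Since $\p_y(E_2^\ep)\to\p_y(E_2)$ by (F2), we get $\p_y(E_2^\ep\triangle E_2)\to0$.
\end{itemize}
It follows that
\begin{equation}\label{split}
\E_y[\Xi_\ep]=m\,\E_y[h_b(X(\tau));E_1]+\E_y\big[F_\ep(a_\ep,R(\rho/\ep));E_2^\ep\big]+o(1).
\end{equation}

\underline{The case $\sigma=0$}. Taking $a_\ep=b_\ep^*+\ep$ in \eqref{reduction} and dropping the second term of \eqref{split} gives the required lower bound, by \eqref{term1}. For the upper bound take $a_\ep=b_\ep$; we must show that the second term vanishes in the limit. If $\widehat d=0$, then $E_2^\ep$ is null. If $\widehat d>0$, then $d=0$ and $c(b)=0$, while \eqref{quad1} gives $\ep^{-1}\Delta_\ep(b_\ep+z)\le(Cz^2/\ep)\wedge C_0$. By Lemma \ref{lem_h}(1) and \eqref{zoom}, $F_\ep(b_\ep,t)\to0$ locally uniformly in $t$. Uniform integrability completes this case.

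\underline{The case $\sigma>0$}. Take $a_\ep=b_\ep+\sigma\sqrt\ep K$ with $K>\beta$. By Lemma \ref{lem_local}, equality holds in \eqref{reduction} for small $\ep$. If $t_\ep\to t$, then the same lemma, \eqref{zoom} and Lemma \ref{lem_bound} give
\begin{multline*}
\limsup\big|F_\ep(a_\ep,t_\ep)-\tfrac12mc(b)\big|\le c(b)\int_0^t\p_K(B(s)<0)\diff s\\
+c(b)\,\E_K\big[|w_\beta(B(t))-\tfrac m2|;B(t)>\beta\big]+\big(C_0+\tfrac12mc(b)\big)\p_K(B(t)\le\beta).
\end{multline*}
Here $w_\beta\le C_0/c(b)$ by Lemmas \ref{lem_bound} and \ref{lem_local}. By Lemma \ref{lem_walk}, the right side tends to zero as $K\to\infty$, uniformly for $t\le t_0$. By \eqref{F_bound}, the contribution of $\{R(\rho/\ep)>t_0\}$ to the second term of \eqref{split} has an upper limit that vanishes as $t_0\to\infty$, uniformly in $K$. Letting $\ep\downarrow0$, then $K\to\infty$, and then $t_0\to\infty$, we obtain
\[
\ep^{-1}\Delta_\ep(y)\to m\,\E_y[h_b(X(\tau));E_1]+\tfrac12mc(b)\p_y(E_2).
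\]
By \eqref{term1} and \eqref{term2}, this equals $m\ell(y,\gamma)/q$.

(2) Let $\gamma=\Gamma(b)$ and $\gamma'_\ep:=\Gamma^\ep(b)-\ep^2$. For these levels $b_\ep^*<b$, so we may take $a_\ep=b$. Then $\rho=\tau$, and $E_2$ is null by (F3). Now \eqref{reduction}, \eqref{jump_part} and \eqref{term1} give
\begin{equation}\label{left_limit}
q\Delta^\ep(y,\gamma_\ep')/\ep\to m\ell(y,\gamma)\qquad\text{for every }y\ge b.
\end{equation}
Take $y=b$, so that $\ell(b,\gamma)=\p(I=0)k(b,\gamma)$. By \eqref{U_formula}, $qU^\ep(b,\gamma'_\ep)\le\ep^2$ and $qU(b,\gamma_\ep')=(\gamma-\gamma_\ep')(\p(I=0)+o(1))$. Dividing by $\p(I=0)$ proves the claim.

We record a consequence for $Z^\ep:=\Gamma^\ep(y+I^\ep)$. If $I=0$, then $I^\ep=0$. If $X$ is compound Poisson, its infimum is attained on an interval, so $I^\ep=I$ for small $\ep$. By (F3) and (2),
\begin{equation}\label{atom_shift}
(Z-Z^\ep)/\ep\to mk(y+I,Z)\quad\text{a.s.\ on the event that $Z$ equals an atom of its law.}
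\end{equation}

(3) Suppose first that $\p(Z=\gamma)=0$. By (1), only $\gamma=\Gamma(y)$ remains. In that case $\ell(y,\gamma)=0$ and $q\Delta^\ep(y,\gamma_\ep)\le(\gamma-\gamma_\ep)^+\p(Z>\gamma_\ep)=o(\ep)$.

If $\p(Z=\gamma)>0$, then $\gamma=\Gamma(b)$ with $b\le y$, and $\p(I=0)>0$. So \eqref{left_limit} applies. By \eqref{U_formula},
\[
\frac q\ep\big(\Delta^\ep(y,\gamma_\ep)-\Delta^\ep(y,\gamma'_\ep)\big)=\E\Big[\frac{(Z-\gamma_\ep)^+-(Z-\gamma'_\ep)^+-(Z^\ep-\gamma_\ep)^++(Z^\ep-\gamma'_\ep)^+}\ep\Big].
\]
The fraction is bounded by $2|\gamma_\ep-\gamma_\ep'|/\ep\le C$, and it is eventually zero on $\{Z\ne\gamma\}$. Write $\kappa:=mk(b,\gamma)$. On $\{Z=\gamma\}$, \eqref{atom_shift} shows that the fraction tends to $u-\kappa-(u-\kappa)^+=-(\kappa-u)^+$. Bounded convergence finishes the proof.
\end{proof}

\begin{remark}\label{rem_index}
The argument gives the leading term in the convergence of the index in two cases. If $0$ is irregular for $(-\infty,0)$, this is Proposition \ref{prop_one}(2). If $\sigma>0$, Lemma \ref{lem_local} with $\gamma_\ep=\Gamma^\ep(y)$ gives the Chernoff-type correction
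\[
\Gamma(y)-\Gamma^\ep(y)=\beta\sigma\Gamma'(y)\sqrt\ep+o(\sqrt\ep).
\]
For a unit exponential $A$, the walk has Laplace steps and $\beta=1/\sqrt2$.
\end{remark}

\section{Convergence of the value function as $\ep\downarrow0$}\label{sec_main}

We return to $J$ arms. Recall that $Y_j=x_j+I_j$ and $Z_j=\Gamma_j(Y_j)$. Let $k_j$ and $\eta_j$ be the functions \eqref{def_k} and \eqref{def_eta} of arm $j$, and put
\[
Z_{-j}:=\max_{i\ne j}Z_i,\qquad\J^*:=\{j\in\J:Z_j\ge Z_{-j}\}.
\]
None of these objects depends on the clocks.

\subsection{Problem 2}

\begin{theorem}\label{thm_main}
Suppose Assumptions \ref{assump_r} and \ref{assump_A} hold, and let $\mathbf x\in\R^J$.
\begin{enumerate}
\item For every $\ep>0$,
\[
0\le v(\mathbf x)-v^\ep(\mathbf x)\le6\ep\sum_{j\in\J}m_j\bar\omega_j.
\]
\item We have
\begin{equation}\label{main}
\lim_{\ep\downarrow0}\frac{v(\mathbf x)-v^\ep(\mathbf x)}\ep=\frac1q\,\E\Big[\min_{j\in\J^*}m_jk_j(Y_j,Z_{-j})+\sum_{j\in\J}m_j\eta_j(x_j,Z_{-j})\Big].
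\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(1) In Proposition \ref{prop_value}, replace $Z_j$ by $Z_j^\ep$ one arm at a time. Let $V_j^\ep$ be the maximum of $Z_1^\ep,\dots,Z_{j-1}^\ep,Z_{j+1},\dots,Z_J$, which is independent of arm $j$. From $z\vee\gamma=\gamma+(z-\gamma)^+$ and \eqref{U_formula},
\begin{equation}\label{telescope}
v(\mathbf x)-v^\ep(\mathbf x)=\sum_{j\in\J}\E\big[\Delta_j^\ep(x_j,V_j^\ep)\big].
\end{equation}
Lemma \ref{lem_bound} now gives the claim.

(2) We have $V_j^\ep\to Z_{-j}$ a.s. Let $\mathcal D_j$ be the countable set consisting of $\Gamma_j(x_j)$ and the atoms of $Z_j$. On $\{Z_{-j}\notin\mathcal D_j\}$, Proposition \ref{prop_one}(1) applies to the $j$th term of \eqref{telescope}.

On $\{Z_{-j}\in\mathcal D_j\}$, a.s.\ every $Z_i$ with $i\neq j$ and $Z_i=Z_{-j}$ equals an atom of its own law. Write $\kappa_i:=m_ik_i(Y_i,Z_i)$. By \eqref{atom_shift},
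\[
(Z_{-j}-V_j^\ep)/\ep\to u_j:=\min\{\kappa_i1_{\{i<j\}}:i\ne j,\ Z_i=Z_{-j}\}<\infty,
\]
so Proposition \ref{prop_one}(3) applies. The pair $(Z_{-j},u_j)$ is independent of arm $j$. By Lemma \ref{lem_bound} and bounded convergence, $q(v-v^\ep)/\ep$ tends to
\[
\E\Big[\sum_{j\in\J^*}\Big(m_jk_j(Y_j,Z_{-j})-1_{\{Z_j=Z_{-j}\}}(\kappa_j-u_j)^+\Big)\Big]+\sum_{j\in\J}m_j\E[\eta_j(x_j,Z_{-j})].
\]
If $\J^*$ is a singleton, the inner sum equals the minimum in \eqref{main}. Otherwise $Z_j=Z_{-j}$ for every $j\in\J^*$, and the inner sum is $\sum_{j\in\J^*}\kappa_j\wedge u_j$. Here $u_j=0$ unless $j$ is the largest element of $\J^*$, in which case $u_j=\min_{i\in\J^*\setminus\{j\}}\kappa_i$. The sum is therefore $\min_{j\in\J^*}\kappa_j$, as required.
\end{proof}

\begin{corollary}\label{cor_common}
In the setting of Theorem \ref{thm_main}, suppose every $A_j$ has the law of $A$. Then
\[
v(\mathbf x)-v^\ep(\mathbf x)=\ep\,\frac{\E[A^2]}{2\E[A]}\,C(\mathbf x)+o(\ep),
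\]
where $C(\mathbf x)\in[0,\infty)$ is the right side of \eqref{main} with every $m_j=1$. If no arm has a Gaussian part or negative jumps, then $C(\mathbf x)=0$. If the arms have the same law, reward and initial state $x$, then $C(\mathbf x)>0$ in all other cases.
\end{corollary}
\begin{proof}
Only the last claim needs an argument. If $\sigma>0$, then $Z_{-j}<\Gamma(x)$ a.s., so $\eta(x,Z_{-j})>0$ by (F2) and Lemma \ref{lem_h}. If $\Pi(-\infty,-\delta)>0$ for some $\delta>0$, then every $k(Y_j,Z_{-j})$ is positive on the event $\{\min_jI_j>-\delta\}$, which has positive probability.
\end{proof}

\begin{remark}\label{rem_Carr}
Periodic decisions with step $h$ lose $hC(\mathbf x)/2+o(h)$, and Poissonian decisions with rate $\lambda$ lose $C(\mathbf x)/\lambda+o(1/\lambda)$. The two values thus differ by $o(h)$ when $\lambda=2/h$. Erlang durations with $n$ phases and mean $h$, as in Carr's randomization \cite{Carr}, lose $(1+1/n)hC(\mathbf x)/2+o(h)$. Among laws with a given mean, the deterministic one minimizes the first-order loss.
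\end{remark}

\subsection{Problem 1}\label{sec_prob1}
Sampling the reward introduces a further error of order $\ep$, which may have either sign. Let $\mathcal L_j$ be the integro-differential generator of $X_j$.

\begin{theorem}\label{thm_prob1}
In addition to Assumptions \ref{assump_r} and \ref{assump_A}, suppose each $r_j$ is $C^2$ with a bounded second derivative. Then, for every $\mathbf x\in\R^J$,
\[
\lim_{\ep\downarrow0}\frac{v(\mathbf x)-\tilde v^\ep(\mathbf x)}\ep=\frac1q\,\E\Big[\min_{j\in\J^*}m_j\big(k_j(Y_j,Z_{-j})+\mathcal L_j\Gamma_j(Y_j)\big)+\sum_{j\in\J}m_j\eta_j(x_j,Z_{-j})\Big].
\]
\end{theorem}
\begin{proof}
For one arm under $\p$, put $S^\ep:=X(\eq-\alpha)-I^\ep$ and $\tilde\Gamma^\ep(y):=\E[r(y+S^\ep)]$. Since $S^\ep$ is independent of $I^\ep$, identity \eqref{repr} holds for the sampled reward with $\tilde\Gamma^\ep$ in place of $\Gamma^\ep$. The proofs of Lemma \ref{lem_index} and Proposition \ref{prop_value} then give
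\[
q\tilde v^\ep(\mathbf x)=\E[\max_j\tilde Z_j^\ep],\qquad\tilde Z_j^\ep:=\tilde\Gamma_j^\ep(x_j+I_j^\ep).
\]
A jump of size $z$ before $\eq$ forces $M\ge|z|/2$, so $\int_{|z|>1}\omega(|z|)\Pi(\diff z)<\infty$. Hence $\mathcal Lr$ is bounded and continuous, and $\mathcal L\Gamma=\E[\mathcal Lr(\cdot+S)]$. With $X'$ an independent copy of $X$, Dynkin's formula gives
\[
\Gamma^\ep(y)-\tilde\Gamma^\ep(y)=\E\Big[\int_0^\alpha\mathcal Lr(y+S^\ep+X'(s))\diff s\Big].
\]
The variable $\alpha/\ep$ is independent of $S^\ep$ and has density proportional to $e^{-q\ep t}\p(A>t)$. It is therefore uniformly integrable, with mean tending to $m$. Also, $S^\ep$ converges in law to $S$. Thus $(Z_j^\ep-\tilde Z_j^\ep)/\ep$ is bounded and converges a.s.\ to $\xi_j:=m_j\mathcal L_j\Gamma_j(Y_j)$.

It follows that $(\max_jZ_j^\ep-\max_j\tilde Z_j^\ep)/\ep$ is bounded, and that it tends to $\xi_j$ on $\{\J^*=\{j\}\}$. Independent variables can coincide only at common atoms, up to a null set. So on $\{|\J^*|\ge2\}$, \eqref{atom_shift} shows that the limit is $\min_{j\in\J^*}(\kappa_j+\xi_j)-\min_{j\in\J^*}\kappa_j$. Take expectations, divide by $q$, and add \eqref{main}.
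\end{proof}

\section{Spectrally one-sided cases}\label{sec_SN}

For the arms considered in \cite{PY}, every ingredient of \eqref{main} is explicit. The laws of $S$ and $I$ used below can be found in \cite[Chapter 8]{K}.

\subsection{Spectrally negative arms}
Suppose $X$ has no positive jumps and does not have monotone paths. Let $\psi$ be its Laplace exponent and $\Phi(q)$ the positive root of $\psi=q$. Let $W^{(q)}$ be the scale function, whose Laplace transform is $1/(\psi-q)$. Then $S$ is exponential with rate $\Phi(q)$, and
\[
\Gamma(y)=\Phi(q)\int_0^\infty e^{-\Phi(q)z}r(y+z)\diff z,\qquad\p(-I\in\diff z)=\frac q{\Phi(q)}W^{(q)}(\diff z)-qW^{(q)}(z)\diff z.
\]
These determine $k$ and the laws of $Y$ and $Z$. Since $\Gamma'=\Phi(q)(\Gamma-r)$, we have, for $\sigma>0$ and $b<y$,
\[
\eta(y,\Gamma(b))=\frac{q\sigma^2}4\big(\Gamma(b)-r(b)\big)\big(W^{(q)\prime}(y-b)-\Phi(q)W^{(q)}(y-b)\big).
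\]

\subsection{Spectrally positive arms}
Now suppose that each $-X_j$ is as above, and write $\Phi_j$ for its root $\Phi(q)$. Then $k_j=0$, and $-I_j$ is exponential with rate $\Phi_j$.

\begin{proposition}
Suppose Assumption \ref{assump_A} holds, all arms are spectrally positive with finite mean, $r_j(y)=y$, and the initial indices $\Gamma_j(x_j)$ are equal. Then
\[
\lim_{\ep\downarrow0}\frac{v(\mathbf x)-v^\ep(\mathbf x)}\ep=\frac1{4q}\sum_{j\in\J}m_j\sigma_j^2\,\Phi_j\Big(1-\frac{\Phi_j}{\Phi_1+\dots+\Phi_J}\Big).
\]
\end{proposition}
\begin{proof}
Let $\gamma_0$ be the common initial index. Since $\Gamma_j'=1$, we have $\eta_j(x_j,\gamma_0-z)=\frac14\sigma_j^2\Phi_je^{-\Phi_jz}$ for $z>0$. The variable $\gamma_0-Z_{-j}$ is exponential with rate $\sum_{i\ne j}\Phi_i$. Integrating and applying \eqref{main} gives the result.
\end{proof}

\begin{remark}
For $J$ standard Brownian arms with $r_j(y)=y$, a common starting point and Poissonian decision times, we have $\Phi_j=\sqrt{2q}$. The loss is then asymptotic to $(J-1)/(2\lambda\sqrt{2q})$. So neither the order in $\ep$ nor the linear growth in $J$ can be improved in Theorem \ref{thm_main}(1).
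\end{remark}

\section{Concluding remarks}\label{sec_conclusion}

Under Assumptions \ref{assump_r} and \ref{assump_A}, we have strengthened the convergence found in \cite{PY} to a first-order expansion of the optimal value, for general \lev arms and renewal clocks. The mean residual life $m$ enters for two different reasons. After a jump across the switching level, $\ep m$ is the limiting mean wait for the next decision. When the level is crossed by the Gaussian part, the index compensates for the mean of the overshoot, and only its variance, $m/2$ after scaling, remains.

Several questions are left open. First, we have no rate for the remainder $o(\ep)$. In particular, we have not determined the order of the loss when no arm has a Gaussian part or negative jumps.

Second, the expansion requires $\E[A_j^2]<\infty$ and Lipschitz rewards. It would be useful to treat heavy-tailed durations, as well as the exponentially growing rewards allowed in \cite{NPYZ}.

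Third, our proof relies on monotone rewards and spatial homogeneity. We do not know how far the proportionality to $m$ extends beyond this setting.

\begin{thebibliography}{99}

\bibitem{Be} Bertoin, J. {\it L\'evy processes.} Cambridge University Press, Cambridge, 1996.

\bibitem{Carr} Carr, P. Randomization and the American put. {\it Rev. Financ. Stud.}, \textbf{11}(3), 597--626, 1998.

\bibitem{Chernoff} Chernoff, H. Sequential tests for the mean of a normal distribution IV (discrete case). {\it Ann. Math. Statist.}, \textbf{36}, 55--68, 1965.

\bibitem{DW02} Dupuis, P., Wang, H. Optimal stopping with random intervention times. {\it Adv. Appl. Probab.}, \textbf{34}(1), 141--157, 2002.

\bibitem{DW05} Dupuis, P., Wang, H. On the convergence from discrete to continuous time in an optimal stopping problem. {\it Ann. Appl. Probab.}, \textbf{15}(2), 1339--1366, 2005.

\bibitem{EK} El Karoui, N., Karatzas, I. Dynamic allocation problems in continuous time. {\it Ann. Appl. Probab.}, \textbf{4}(2), 255--286, 1994.

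\bibitem{Eplett} Eplett, W. J. R. Continuous-time allocation indices and their discrete-time approximation. {\it Adv. Appl. Probab.}, \textbf{18}(3), 724--746, 1986.

\bibitem{Feller} Feller, W. {\it An introduction to probability theory and its applications, Vol. II.} 2nd ed., Wiley, New York, 1971.

\bibitem{Gittins} Gittins, J. C. Bandit processes and dynamic allocation indices. {\it J. Roy. Statist. Soc. Ser. B}, \textbf{41}(2), 148--177, 1979.

\bibitem{Hogan} Hogan, M. L. Comments on a problem of Chernoff and Petkau. {\it Ann. Probab.}, \textbf{14}(3), 1058--1063, 1986.

\bibitem{KM95} Kaspi, H., Mandelbaum, A. L\'evy bandits: multi-armed bandits driven by L\'evy processes. {\it Ann. Appl. Probab.}, \textbf{5}(2), 541--565, 1995.

\bibitem{KM98} Kaspi, H., Mandelbaum, A. Multi-armed bandits in discrete and continuous time. {\it Ann. Appl. Probab.}, \textbf{8}(4), 1270--1290, 1998.

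\bibitem{K} Kyprianou, A. E. {\it Fluctuations of L\'evy processes with applications.} 2nd ed., Springer, Berlin, 2014.

\bibitem{LYA} Lai, T. L., Yao, Y.-C., AitSahlia, F. Corrected random walk approximations to free boundary problems in optimal stopping. {\it Adv. Appl. Probab.}, \textbf{39}(3), 753--775, 2007.

\bibitem{LR} Lange, R.-J., Ralph, D. Poisson optimal stopping and its high-intensity limit. arXiv:2612.14872, 2026.

\bibitem{Lorden} Lorden, G. On excess over the boundary. {\it Ann. Math. Statist.}, \textbf{41}, 520--527, 1970.

\bibitem{NPYZ} Noba, K., P\'erez, J. L., Yamazaki, K., Zhang, Q. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661, 2026.

\bibitem{PY} P\'erez, J. L., Yamazaki, K. L\'evy bandits under Poissonian decision times. arXiv:2301.07798, 2023.

\bibitem{ST} Saarinen, H., Taipale, T. Erlangization of exercise opportunities in optimal stopping. arXiv:2612.16690, 2026.

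\bibitem{Sato} Sato, K. {\it L\'evy processes and infinitely divisible distributions.} Cambridge University Press, Cambridge, 1999.

\bibitem{VWB} Varaiya, P., Walrand, J., Buyukkoc, C. Extensions of the multiarmed bandit problem: the discounted case. {\it IEEE Trans. Automat. Control}, \textbf{30}(5), 426--439, 1985.

\bibitem{Weber} Weber, R. On the Gittins index for multiarmed bandits. {\it Ann. Appl. Probab.}, \textbf{2}(4), 1024--1033, 1992.

\bibitem{Whittle} Whittle, P. Multi-armed bandits and the Gittins index. {\it J. Roy. Statist. Soc. Ser. B}, \textbf{42}(2), 143--149, 1980.

\end{thebibliography}

\end{document}
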